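# The Limits of Separability: Reward-Independent Compression of Occupancy States in Agent Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Optimal planning in networked distributed POMDPs (ND-POMDPs) requires only one marginal occupancy state per reward factor. This statistic is linear in the number of factors but exponential in the elapsed time $t$, so planners shrink it by merging histories. In this paper, we determine how far merging can go when it is applied at one step, does not consult the rewards, and may lose some value. We assume pairwise rewards, interaction graphs of bounded degree, and a remaining problem of bounded size at each factor. For every such graph, a partition problem gives the worst-case loss per factor of keeping $b$ bits per agent, up to a constant factor in the loss and a polynomial in $b$. Every fixed loss is achievable with $b$ independent of both $t$ and the team size if and only if the graphs are hyperfinite. On large $d$-dimensional grids, including paths, the loss is $\Theta((\log\log b/\log b)^{1/d})$. On expanders with at least $\log_2t$ agents, there are models in which a small constant loss forces most agents to keep nearly their whole history.

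**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Distributed Artificial Intelligence—*Multiagent systems*

**Keywords:** ND-POMDPs, occupancy states, history compression, lower bounds

## 1. INTRODUCTION

Decentralized POMDPs (Dec-POMDPs) model teams whose members act on private information. Solving them is NEXP-hard [4], which has directed attention to structured subclasses. In an ND-POMDP [17], the agents have separate dynamics, and the reward is a sum over small groups called factors.

Dibangoye, Amato, Buffet and Charpillet [6] combined this structure with planning over occupancy states, which are distributions over states and joint histories. They proved that the marginals over factors form a sufficient statistic. With $M$ pairwise factors and binary observations, these marginals range over $M4^t$ history pairs at step $t$. The exponential dependence on the number of agents is gone, and the authors leave scaling in the horizon as a further goal.

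The usual remedy for long horizons is to replace each history by a shorter label. Probabilistic equivalence tests do so losslessly and inspect only the occupancy state [7, 19], while sliding windows accept some loss [13]. Approximate information states give conditions under which a given compression loses little [11, 15], without determining how small it can be. Observations have also been coarsened to design communication in common-interest games [2]. The closest impossibility result we know is that of Gensbittel, Pęski and Renault [10]: no finite collection of two-player information structures approximates all others in the value of every zero-sum game. Their games have unboundedly many actions. To our knowledge, no earlier work determines how the interaction graph affects the number of labels a team needs.

Separability suggests that the graph should matter little, since an agent appears in only a few marginals and each marginal is updated on its own. We show that this is false. Our setting is a single compression step, with pairwise rewards, bounded degree, and a remaining problem of bounded size at each factor. Labels may depend on the whole occupancy state and dynamics, but not on the rewards.

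The main contribution is a pair of upper and lower bounds on the loss that hold for *every* such graph (Theorems 1 and 2). They match up to a constant factor in the loss and a polynomial in the number of bits. On expanders with $N\ge\log_2t$ agents, the size $M4^t$ of the statistic in [6] cannot be reduced to $M4^{(1-\delta)t}/2$ in this way, for any fixed $\delta>0$, even at a small constant loss (Theorem 3). Finally, we prove a lower bound for labels that may consult a limited number of reward factors (Theorem 4).

## 2. BACKGROUND

This section recalls ND-POMDPs and their separable statistic, and then defines compression and its loss.

### 2.1 ND-POMDPs

We use the model of [6, Definition 1]. A state is $s=(s_0,s_1,\dots,s_N)$, where no agent can affect $s_0$, and the components are initially independent. Under joint action $a$, the probability of next state $s'$ and joint observation $z$ is
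$$p_0(s_0,s_0')\prod_{i=1}^N p_i^{a_i,z_i}(s_i,s_0,s_i').$$
The factors are the $M\ge1$ edges of an *interaction graph* $G$ on the agents, with maximum degree at most $\Delta$. For $u=\{i,j\}$, write $s_u=(s_0,s_i,s_j)$ and $a_u=(a_i,a_j)$. A *reward model* is a sum $r(s,a)=\sum_u r_u(s_u,a_u)$ with $|r_u|\le1$.

### 2.2 Separable Occupancy States

A *context* consists of the dynamics, the initial distribution, a horizon $T$, a step $t<T$, and the deterministic decision rules used before $t$. It determines the occupancy state $\eta(s,\theta)$, the distribution of the state and joint history at step $t$. Let $h=T-t$.

A *plan* is a local policy tree for the remaining $h$ steps. A *continuation* $f=(f_1,\dots,f_N)$ maps each agent's step-$t$ histories to plans. By [6, Theorems 2 and 3], its expected remaining reward has the form
$$\upsilon(f,r)=\sum_{u=\{i,j\}}\upsilon_u(f_i,f_j,r_u),\tag{1}$$
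where $\upsilon_u$ depends on $\eta$ only through the marginal $\eta_u(s_u,\theta_u)$. The term $\upsilon_u$ is an expected sum of $h$ entries of $r_u$. Changing those entries by at most $\epsilon$ therefore changes it by at most $h\epsilon$.

A context has *local size* $(D,k)$ if each agent has at most $2^k$ plans and, for each factor, at most $D$ pairs $(s_u,a_u)$ can occur from step $t$ onward. This restricts the remaining problem, but places no bound on $t$ or $N$.

### 2.3 Compressing Histories

**Definition 1.** *A **feature map** $\phi=(\phi_1,\dots,\phi_N)$ assigns a label $\phi_i(\theta_i)$ to each step-$t$ history of each agent. It has $b$ **bits** if every agent uses at most $2^b$ labels. A continuation **respects** $\phi$ if each $f_i$ is a function of $\phi_i(\theta_i)$. The loss of $\phi$, per factor and remaining step, is*
$$\mathrm{loss}(\phi,r)=\frac1{hM}\Big(\max_f\upsilon(f,r)-\max_{f\text{ respects }\phi}\upsilon(f,r)\Big).$$

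Replacing histories by labels in each $\eta_u$ gives the *compressed marginals*. For fixed $D\ge288$ and $k\ge1$, we study
$$L_G(b)=\sup_{\text{contexts}}\ \min_{\phi\text{ with }b\text{ bits}}\ \max_r\ \mathrm{loss}(\phi,r),$$
where the supremum ranges over contexts on $G$ of local size $(D,k)$. The feature map is thus tailored to the context, with unlimited computation, but must serve every reward model.

## 3. COMPRESSION BY PARTITIONING

This section introduces the graph parameter that governs $L_G$ and proves the upper bound.

### 3.1 The Partition Profile

For a set $C$ of agents, let $m(C)$ be the number of edges inside $C$.

**Definition 2.** *Let $\psi:\{1,2,\dots\}\to[0,1]$ be nondecreasing, and let $\mathcal K$ be a family of disjoint sets of agents. The **price** of an edge is $\psi(|C|)$ if it lies inside some $C\in\mathcal K$, zero if $\mathcal K$ covers neither endpoint, and one otherwise. Let $\mathrm{price}_\psi(\mathcal K)$ be the total over all edges. For $y\ge1$, the **partition profile** of $G$ is*
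$$\ell_G(y)=\frac1M\min_{\mathcal P}\Big(\mathrm{cut}(\mathcal P)+\sum_{C\in\mathcal P}m(C)\,y^{-1/|C|}\Big),$$
*where $\mathcal P$ ranges over partitions of the agents and $\mathrm{cut}(\mathcal P)$ counts the edges between parts.*

Thus $M\ell_G(y)$ is the least price of a partition when $\psi(n)=y^{-1/n}$. Small parts cut many edges, whereas large parts make their inner edges expensive.

### 3.2 An Upper Bound

Following Lipton and Tarjan [14], we cut the graph into pieces and treat each piece separately. A label then records what the agent would do under each member of a finite set of reward models.

**Theorem 1.** *Let $b\ge k$ and $B=\lfloor b/k\rfloor$. Every context of local size $(D,k)$ has a $b$-bit feature map with*
$$\max_r\mathrm{loss}(\phi,r)\le4\,\ell_G\big(B^{2/(D\Delta)}\big).$$

PROOF. Let $y=B^{2/(D\Delta)}$, and take a partition attaining $\ell_G(y)$. Agents in parts without inner edges receive a constant label and act arbitrarily.

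Consider a part $C$ with $m(C)\ge1$. Its inner factors have at most $Dm(C)$ relevant reward entries. Divide $[-1,1]$ into $q=\lfloor B^{1/(Dm(C))}\rfloor$ equal intervals and round each entry to the nearest midpoint. There are at most $B$ rounded models. Since $m(C)\le\Delta|C|/2$, the rounding error is at most $1/q\le2y^{-1/|C|}$.

For each rounded model, fix a continuation of the agents in $C$ that maximizes the value of the inner factors. This is well defined by (1). Let $\phi_i(\theta_i)$ list the plans that these continuations assign to $\theta_i$, using at most $Bk\le b$ bits.

Given $r$, let each part use the continuation for its rounded model. Compared with an optimal continuation, this loses at most $2h\,m(C)/q\le4h\,m(C)y^{-1/|C|}$ inside $C$, and at most $2h$ on each cut edge. Summing and dividing by $hM$ gives the bound. □

For a single factor, a number of bits polynomial in $1/\epsilon$ therefore achieves loss $\epsilon$, however large $t$ is. The same holds for any network of fixed size. The larger requirements proved below come from the size and shape of the network.

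## 4. LOWER BOUNDS

This section constructs ND-POMDPs in which no feature map does substantially better than partitioning.

### 4.1 A Network of Oriented Sensors

Fix $t\ge1$ and unit vectors $w_{i\tau}\in\mathbb R^3$, one for each agent $i$ and each $\tau\in\{1,\dots,t\}$. The *sensor context* of length $t$ has horizon $T=t+1$ and is defined as follows.

- **Environment.** At step $\tau-1$, the unaffectable state is $s_0=(\tau,x_\tau)$. The first component is a clock, and $x_1,\dots,x_{t+1}$ are independent uniform signs.
- **Local states.** Agent $i$ has a hidden orientation $\sigma_i$, uniform on the six signed coordinate vectors of $\mathbb R^3$. It never changes.
- **Observations.** For $\tau\le t$, agent $i$ receives $z_i^\tau\in\{\pm1\}$ with conditional mean $\frac12x_\tau\langle\sigma_i,w_{i\tau}\rangle$.
- **Actions.** Actions are signs and do not affect the dynamics. Before step $t$, every agent plays $+1$.

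Histories can be identified with sequences $z_i\in\{\pm1\}^t$, so a continuation consists of functions $f_i:\{\pm1\}^t\to\{\pm1\}$. The clock is known at step $t$. The local size is therefore $(2\cdot36\cdot4,\,1)=(288,1)$.

For unit vectors $\rho=(\rho_1,\dots,\rho_N)$, let $r^\rho$ be zero before step $t$, and at step $t$ let
$$r^\rho_{\{i,j\}}=a_ia_j\langle\sigma_i,\rho_i\rangle\langle\sigma_j,\rho_j\rangle.$$
Define the *misalignment* $X_{i\tau}=1-|\langle\rho_i,w_{i\tau}\rangle|$.

We will see that two neighbors do well only if they repeat their observations from the same past step, and that step is well aligned for both. A step that suits a whole region is determined by the rewards throughout that region. An agent that does not know those rewards cannot tell which observations to keep.

Agreement on one coordinate of a noisy common string is studied in [16]. The random sign of $\sigma_i$ plays the role of folding in long-code tests [3].

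### 4.2 The Structure of Good Policies

Write $f_i(z)=\sum_{J\subseteq\{1,\dots,t\}}\hat f_i(J)\prod_{\tau\in J}z^\tau$, so that $\sum_J\hat f_i(J)^2=1$. Define the *deficit* of factor $u$ as $\xi_u=1-36\,\upsilon_u$.

**Lemma 1.** *Under $r^\rho$ we have $\xi_{\{i,j\}}=1-\langle g_i,g_j\rangle\ge0$, where $g_i(J)=\hat f_i(J)\mu_i(J)$ for numbers satisfying $\mu_i(\{\tau\})=\langle\rho_i,w_{i\tau}\rangle$ and $|\mu_i(J)|\le1/4$ when $|J|\ne1$. If some $\tau$ has $\rho_i=w_{i\tau}$ for all $i$, then*
$$\mathrm{loss}(\phi,r^\rho)=\frac1{36M}\min_{f\text{ respects }\phi}\sum_u\xi_u.\tag{2}$$

PROOF. Given $x$ and $\sigma_i$, the observations of agent $i$ are independent. Hence
$$\mathbb E[\langle\sigma_i,\rho_i\rangle f_i(z_i)\mid x]=\frac16\sum_J\hat f_i(J)\mu_i(J)\prod_{\tau\in J}x_\tau,$$
where
$$\mu_i(J)=6\cdot2^{-|J|}\,\mathbb E\Big[\langle\sigma_i,\rho_i\rangle\prod_{\tau\in J}\langle\sigma_i,w_{i\tau}\rangle\Big].$$
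The identity $\mathbb E\langle\sigma_i,v\rangle\langle\sigma_i,v'\rangle=\langle v,v'\rangle/3$ gives the value for $|J|=1$. The symmetry $\sigma_i\mapsto-\sigma_i$ gives $\mu_i(J)=0$ for even $|J|$. For $|J|\ge3$, bound all but two of the inner products by one and apply Cauchy–Schwarz, obtaining $|\mu_i(J)|\le6/(8\cdot3)=1/4$.

Different agents are independent given $x$, so Parseval's identity gives $\upsilon_{\{i,j\}}=\langle g_i,g_j\rangle/36$. Deficits are nonnegative because $\|g_i\|\le1$. If $\rho_i=w_{i\tau}$ for all $i$, the continuation $f_i(z)=z^\tau$ makes every deficit zero, which proves (2). □

We use the theorem of Friedgut, Kalai and Naor [9], in the form of [18, Section 2.5]. It provides an absolute constant $C_0\ge1$ with the following property. Every $f:\{\pm1\}^t\to\{\pm1\}$ differs from some function $\pm z^\tau$ on at most a $C_0(1-W(f))$ fraction of inputs, where $W(f)=\sum_\tau\hat f(\{\tau\})^2$.

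Fix $0<\gamma\le1/20$ and put $c_\gamma=\gamma/(3C_0)$. We say that $f_i$ *follows* $\tau$ if it differs from $z^\tau$ or from $-z^\tau$ on at most a $\gamma$ fraction of inputs. Then $|\hat f_i(\{\tau\})|\ge0.9$, so $f_i$ follows at most one step. An edge is *locked on $\tau$* if both endpoints follow $\tau$.

**Lemma 2.** *An edge $u$ that is not locked has $\xi_u\ge c_\gamma$. An edge $u=\{i,j\}$ locked on $\tau$ has $\xi_u\ge c_\gamma(X_{i\tau}+X_{j\tau})$.*

PROOF. By Lemma 1,
$$\xi_u\ge\tfrac12(1-\|g_i\|^2)+\tfrac12(1-\|g_j\|^2),$$
$$1-\|g_i\|^2\ge\tfrac{15}{16}(1-W(f_i))+\sum_\tau\hat f_i(\{\tau\})^2X_{i\tau}.$$
If $u$ is locked on $\tau$, these give $\xi_u\ge0.4(X_{i\tau}+X_{j\tau})$. If an endpoint $i$ follows no step, then $1-W(f_i)>\gamma/C_0$, so $\xi_u\ge15\gamma/(32C_0)$. Finally, suppose the endpoints follow different steps. Keeping only those two coordinates in the last sum below,
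$$\xi_u\ge1-\sum_J|\hat f_i(J)||\hat f_j(J)|=\tfrac12\sum_J\big(|\hat f_i(J)|-|\hat f_j(J)|\big)^2\ge\big(0.9-\sqrt{0.19}\big)^2>0.2.\qquad\square$$

Call the connected components of the locked edges, including single agents, *clusters*. Every edge leaving a cluster has deficit at least $c_\gamma$. In a cluster $C$ with $|C|\ge2$, all members follow one step $\tau(C)$ and each lies on an inner edge. Hence
$$\sum_{u\subseteq C}\xi_u\ge c_\gamma\sum_{j\in C}X_{j\tau(C)}.\tag{3}$$

Given a feature map, let $\Lambda_i$ be the set of steps followed by some function of $\phi_i$. The next lemma is the standard bound for random access codes [1]. Here $H$ denotes binary entropy.

**Lemma 3.** *If agent $i$ uses $K$ labels, then $|\Lambda_i|\,(1-H(\gamma))\le\log_2K$.*

PROOF. Let $z$ be uniform. Its coordinates are independent, so $\log_2K\ge I(z;\phi_i(z))\ge\sum_\tau I(z^\tau;\phi_i(z))$. By Fano's inequality, each $\tau\in\Lambda_i$ contributes at least $1-H(\gamma)$. □

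### 4.3 From Clusters to Partitions

Some clusters will have a small deficit, either by chance or because their members kept the right observation. The remaining clusters cover only part of the graph. We turn such partial covers into a partition using the rounding idea of Kleinberg and Tardos [12].

**Lemma 4.** *Suppose a random family $\mathcal K$ of disjoint sets covers each agent with probability at least $p>0$. Then some partition $\mathcal P$ satisfies $\mathrm{price}_\psi(\mathcal P)\le\mathbb E[\mathrm{price}_\psi(\mathcal K)]/p$.*

PROOF. Draw independent copies $\mathcal K_1,\mathcal K_2,\dots$. Put two agents in the same part if they are first covered in the same round and by the same set. Almost surely this defines a partition $\mathcal P$.

Fix an edge $u$, and let $n$ be the first round that covers one of its endpoints. If $u\subseteq C\in\mathcal K_n$, then $u$ lies in a part contained in $C$, and its price in $\mathcal P$ is at most $\psi(|C|)$. Otherwise its price in $\mathcal K_n$ is one. In both cases, its price in $\mathcal P$ is at most its price in $\mathcal K_n$.

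The family $\mathcal K_n$ is distributed as $\mathcal K$ conditioned on an event of probability at least $p$. The expected price of $u$ in $\mathcal P$ is therefore at most $1/p$ times its expected price in $\mathcal K$. Summing over the edges completes the proof. □

### 4.4 The Main Lower Bound

We now show that discarding any fixed fraction of the history costs a constant times the partition profile.

**Theorem 2.** *For every $\Delta$ and $\delta\in(0,1)$ there is $c>0$ with the following property. For every graph $G$ of maximum degree at most $\Delta$ and every $t\ge1$, there is a sensor context of length $t$ in which every feature map with at most $(1-\delta)t$ bits satisfies*
$$\max_r\mathrm{loss}(\phi,r)\ge c\,\ell_G(t).$$

PROOF. Choose $\gamma\in(0,1/20]$ with $H(\gamma)\le\delta/2$, and put $\beta=\delta/(8e\Delta^2)$. By Lemma 3, every feature map under consideration has
$$|\Lambda_i|\le\frac{1-\delta}{1-\delta/2}\,t\le(1-\delta/2)t.\tag{4}$$

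*A random instance.* Draw all $w_{i\tau}$ independently and uniformly from the unit sphere. For each step $\tau^*$, consider the reward model with $\rho_i=w_{i\tau^*}$ for all $i$. Given $w$, choose a feature map $\phi$ within the bit budget that minimizes the largest loss over these $t$ models, and call this minimum $\lambda(w)$. It suffices to prove $\mathbb E\lambda(w)\ge c\,\ell_G(t)$.

Draw $\tau^*$ uniformly and independently of $w$. Let $f$ be the best continuation respecting $\phi$ for the corresponding reward model. Both $\phi$ and $f$ range over finite sets, and we break ties in a fixed order. By (2), $36M\lambda(w)\ge\sum_u\xi_u$.

*Accidental alignment is unlikely.* Call agent $i$ *lucky* if some $\tau\ne\tau^*$ and some connected set $C\ni i$ satisfy
$$\sum_{j\in C}X_{j\tau}\le\beta|C|\,t^{-1/|C|}.\tag{5}$$
The projection of a uniform unit vector in $\mathbb R^3$ onto a fixed direction is uniform on $[-1,1]$. Given $\tau^*$ and $\rho$, the variables $X_{j\tau}$ with $\tau\ne\tau^*$ are therefore independent and uniform on $[0,1]$. A sum of $n$ of them is at most $a$ with probability at most $a^n/n!$. So for fixed $\tau$ and fixed $C$ of size $n$, inequality (5) has probability at most $(e\beta)^n/t$.

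At most $\Delta^{2n}$ connected sets of size $n$ contain $i$, since each is traced by a walk of length $2(n-1)$ from $i$. Consequently,
$$\Pr[i\text{ is lucky}]\le\sum_{n\ge1}(e\beta\Delta^2)^n\le\delta/4.$$

*Each agent is often in a costly cluster.* Let $\mathcal K$ consist of the singleton clusters of $f$ and the larger clusters $C$ for which (5) fails at $\tau=\tau(C)$. If $i$ is not lucky and $\tau^*\notin\Lambda_i$, then its cluster belongs to $\mathcal K$. Indeed, that cluster is either a singleton or has $\tau(C)\in\Lambda_i$, in which case $\tau(C)\ne\tau^*$.

The set $\Lambda_i$ depends only on $w$, so (4) gives $\Pr[\tau^*\notin\Lambda_i]\ge\delta/2$. Thus $\mathcal K$ covers each agent with probability at least $\delta/4$.

*Summing the deficits.* Take $\psi(n)=t^{-1/n}$. Each edge leaving a member of $\mathcal K$ has deficit at least $c_\gamma$. By (3) and $|C|\ge2m(C)/\Delta$, the edges inside a member $C$ have total deficit at least $(2c_\gamma\beta/\Delta)\,m(C)\psi(|C|)$. Since $2\beta/\Delta\le1$,
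$$\sum_u\xi_u\ge\frac{2c_\gamma\beta}{\Delta}\,\mathrm{price}_\psi(\mathcal K).$$
Lemma 4 gives $\mathbb E[\mathrm{price}_\psi(\mathcal K)]\ge(\delta/4)M\ell_G(t)$. The claim follows with $c=c_\gamma\beta\delta/(72\Delta)$. □

**Corollary 1.** *There is $c>0$, depending only on $\Delta$, such that for every $G$ of maximum degree at most $\Delta$ and every integer $b\ge k$,*
$$c\,\ell_G(2b)\ \le\ L_G(b)\ \le\ 4\,\ell_G\big(\lfloor b/k\rfloor^{2/(D\Delta)}\big).$$

PROOF. Apply Theorem 1, and Theorem 2 with $t=2b$ and $\delta=1/2$. □

## 5. CONSEQUENCES FOR AGENT NETWORKS

This section evaluates the bounds on several topologies, and then relaxes reward independence. Constants may depend on $\Delta$, $D$, $k$ and the stated graph parameters, but never on $N$ or $t$.

### 5.1 Scaling in Both Agents and Time

Let $\chi_G(n)$ be the least fraction of edges whose removal leaves components of at most $n$ agents. A family of graphs is *hyperfinite* [8] if $\chi_G(n)\to0$ uniformly over the family as $n\to\infty$. Planar graphs of bounded degree are an example [14].

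**Corollary 2.** *Over a family of graphs of bounded degree, $\sup_GL_G(b)\to0$ as $b\to\infty$ if and only if the family is hyperfinite.*

PROOF. Using the small components as parts gives $\ell_G(y)\le\chi_G(n)+y^{-1/n}$. Conversely, take a partition attaining $\ell_G(2^n)$. Every edge that is cut, or lies in a part larger than $n$, has price at least $1/2$. Removing these edges shows that $\chi_G(n)\le2\ell_G(2^n)$. Now apply Corollary 1. □

### 5.2 Paths and Grids

**Corollary 3.** *Fix $d\ge1$, and let $G$ be the grid $\{1,\dots,\nu\}^d$. For sufficiently large $b$ and $N=\nu^d\ge4d\ln(2b)$,*
$$L_G(b)=\Theta\Big(\big(\tfrac{\log\log b}{\log b}\big)^{1/d}\Big).$$
*The upper bound holds for every $\nu\ge2$.*

PROOF. Let $y\ge e^e$ and $n=\ln y/\ln\ln y$, so that $\sqrt{\ln y}\le n\le\ln y$.

Partition the grid into boxes of side $\lfloor n^{1/d}\rfloor$, with smaller boxes at the boundary. At most a $2n^{-1/d}$ fraction of the edges is cut. Inner edges have price at most $y^{-1/n}=1/\ln y\le n^{-1/d}$. Hence $\ell_G(y)\le3n^{-1/d}$.

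For the lower bound, assume $N\ge4d\ln y$ and take any partition. Charge half of each edge's price to each endpoint.

In a part with $|C|>2dn$, every incident edge has price at least $(\ln y)^{-1/(2d)}\ge n^{-1/d}$. Such a part is charged at least $|C|n^{-1/d}/2$.

A part with $|C|\le2dn$ has $|C|\le N/2$. By the inequality of Bollobás and Leader [5] for sets of this size, the number of edges leaving it is at least
$$\min_{1\le j\le d}j\,|C|^{1-1/j}\nu^{d/j-1}\ \ge\ |C|^{1-1/d}\ \ge\ |C|n^{-1/d}/2.$$
Such a part is charged at least $|C|n^{-1/d}/4$.

Since $M\le dN$, we obtain $\ell_G(y)\ge n^{-1/d}/(4d)$. Both arguments of $\ell_G$ in Corollary 1 have logarithm $\Theta(\log b)$, which gives the result. □

Low treewidth therefore does not make compression cheap: paths already require a number of bits that is superexponential in $1/\epsilon$. Conversely, square grids have unbounded treewidth, yet need no dependence on $N$.

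### 5.3 Expanders

A graph is an *$\alpha$-expander*, for $\alpha>0$, if at least $\alpha|C|$ edges leave every set $C$ with $|C|\le N/2$.

**Corollary 4.** *On an $\alpha$-expander, for $\epsilon$ below a positive constant, the least $b$ with $L_G(b)\le\epsilon$ satisfies $\log b=\Theta(N\log(1/\epsilon))$.*

PROOF. A single part gives $\ell_G(y)\le y^{-1/N}$. Under the charging above, a part with $|C|\le N/2$ receives at least $\alpha|C|/2$, and a larger part at least $|C|y^{-2/N}/2$. Since $M\le\Delta N/2$, we have $\ell_G(y)\ge\min(\alpha,1)\,y^{-2/N}/\Delta$. Apply Corollary 1. □

| Interaction graphs | $\log b$ needed for worst-case loss $\epsilon$ |
|---|---|
| One factor | $\Theta(\log(1/\epsilon))$ |
| All paths | $\Theta(\epsilon^{-1}\log(1/\epsilon))$ |
| All $d$-dimensional grids | $\Theta(\epsilon^{-d}\log(1/\epsilon))$ |
| An expander on $N$ agents | $\Theta(N\log(1/\epsilon))$ |

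**Table 1:** Reward-independent compression at fixed local size, for small $\epsilon$ and unrestricted $t$. The number of labels, $2^b$, is doubly exponential in each entry.

On expanders, we can also bound the size of the entire statistic.

**Theorem 3.** *For every $\Delta$, $\alpha>0$ and $\delta\in(0,1)$ there is a constant $A$ with the following property. Let $G$ be an $\alpha$-expander of maximum degree at most $\Delta$, and let $1\le t\le2^N$. There is a sensor context of length $t$ in which every feature map with $\max_r\mathrm{loss}(\phi,r)\le\epsilon$ gives more than $2^{(1-\delta)t}$ labels to all but $A\epsilon N$ agents. Its compressed marginals have at least*
$$(1-2A\Delta\epsilon)\,M\,4^{(1-\delta)t}$$
*nonzero entries.*

PROOF. Choose $\gamma$ and draw $w$ as in Theorem 2, but now put $\beta=\delta^2/(256e)$. Call $\tau^*$ *bad* if, for $\rho_i=w_{i\tau^*}$, some $\tau\ne\tau^*$ and some set $C$ with $|C|>N/2$ satisfy $\sum_{j\in C}X_{j\tau}\le\beta|C|$. A union bound shows that each step is bad with probability at most
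$$t\,2^N(e\beta)^{N/2}\le(\delta/4)^N\le\delta/4.$$
Fix a $w$ with at most $\delta t/4$ bad steps.

Let $U$ be the set of agents with at most $2^{(1-\delta)t}$ labels. For a step $\tau^*$ that is not bad, take the best continuation respecting $\phi$, and charge half of each deficit to each endpoint. Consider a cluster $C$ containing an agent $i$ with $\tau^*\notin\Lambda_i$. If $|C|\le N/2$, it receives at least $c_\gamma\alpha|C|/2$. Otherwise $\tau(C)\ne\tau^*$, and by (3) it receives at least $c_\gamma\beta|C|$. By (2),
$$36M\epsilon\ge c_\gamma\min(\alpha/2,\beta)\,\big|\{i\in U:\tau^*\notin\Lambda_i\}\big|.$$
By (4), each $i\in U$ is counted for at least $\delta t/4$ steps that are not bad. Summing over these steps and using $M\le\Delta N/2$ gives $|U|\le A\epsilon N$ for a suitable $A$.

Every pair of observation sequences has positive probability. Each factor disjoint from $U$ therefore has more than $4^{(1-\delta)t}$ nonzero entries. There are at least $M-\Delta|U|$ such factors, and $N\le2M$. □

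The uncompressed marginals of this context have $72M4^t$ nonzero entries. Among statistics obtained by reward-independent merging, the one in [6] thus has the best possible exponent on these instances, even when a small constant loss is accepted.

### 5.4 Partial Knowledge of the Rewards

A feature map that knows all rewards can output an optimal plan, so some restriction is necessary for a lower bound. In the spirit of separability, one might let each agent's map consult the nearby rewards. We allow any prescribed set of factors.

An *$R$-informed scheme* fixes, for each agent $i$, a set $F_i$ of at most $R$ factors. It then selects $\phi_i$ as an arbitrary function of the context and of $(r_u)_{u\in F_i}$.

**Theorem 4.** *For every $\Delta$ there is $c>0$ such that every $G$ of maximum degree at most $\Delta$ has a sensor context, of length $2^{O(N)}$, with the following property. Every $R$-informed scheme with $b\ge1$ bits has loss at least*
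$$c\,\chi_G\big(8R+\lceil\log_2(2b)\rceil\big)$$
*on some reward model. Conversely, for every $n$, each context of local size $(D,k)$ has a $\lfloor\Delta n/2\rfloor$-informed scheme with $k$ bits and loss at most $2\chi_G(n)$.*

PROOF. Fix $Q=(8\Delta^2)^4$ pairwise nonparallel unit vectors. Let $\zeta\in(0,1]$ be the least value of $1-|\langle v,v'\rangle|$ over distinct pairs. Take $t=Q^N$, and let $(w_{1\tau},\dots,w_{N\tau})$ run through all assignments of these vectors to agents.

Draw $\rho$ uniformly among these assignments, so that (2) applies. Take the best continuation respecting the resulting feature map. With $\gamma=1/20$, Lemma 3 gives $|\Lambda_i|\le2b$. Put $n_0=8R+\lceil\log_2(2b)\rceil$.

Call $i$ lucky if there are $\tau\in\Lambda_i$ and a connected set $C\ni i$, of size $n>n_0$, such that $w_{j\tau}=\rho_j$ for at least half of the $j\in C$. Condition on $\rho$ at the endpoints of the factors in $F_i$, which fixes $\Lambda_i$. At least $n/2-2R\ge n/4$ of the matches must occur at other agents. For fixed $\tau$ and $C$, this has probability at most $2^nQ^{-n/4}=(4\Delta^2)^{-n}$. Counting connected sets as before,
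$$\Pr[i\text{ is lucky}]\le2b\sum_{n>n_0}4^{-n}\le1/3.$$

Let $\mathcal K$ contain the clusters of size at most $n_0$, and the larger clusters $C$ in which more than half of the members have $w_{j\tau(C)}\ne\rho_j$. It covers each agent with probability at least $2/3$. Set $\psi(n)=0$ for $n\le n_0$ and $\psi(n)=1$ otherwise. Lemma 2 and (3) give
$$\sum_u\xi_u\ge\frac{c_\gamma\zeta}{\Delta}\,\mathrm{price}_\psi(\mathcal K).$$
Every partition has price at least $M\chi_G(n_0)$. By Lemma 4 and (2), the expected loss is at least $c_\gamma\zeta\,\chi_G(n_0)/(54\Delta)$.

For the converse, partition the agents into sets of size at most $n$ by cutting at most $M\chi_G(n)$ edges. Let $F_i$ be the inner factors of the part containing $i$. Let $\phi_i$ output the agent's plan in a continuation that is optimal for those factors, with ties broken identically across the part. Only cut edges can cause a loss, and each costs at most $2h$. □

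On expanders, $\chi_G(\lfloor N/2\rfloor)\ge\alpha/\Delta$. A constant loss thus remains even when each agent's map consults $N/32$ reward factors and keeps $2^{N/4-3}$ bits.

## 6. CONCLUSION

Separability lets a planner track each factor on its own, but it does not let the planner compress each factor on its own. For pairwise ND-POMDPs of bounded degree and bounded local size, the worst-case loss of reward-independent compression is governed by the partition profile of the interaction graph. Labels whose length is independent of both team size and elapsed time achieve every fixed accuracy exactly on hyperfinite families. On expanders with $t\le2^N$, such compression cannot improve the exponent of the separable occupancy state.

The lower bounds concern the merging of histories, not arbitrary data structures, and the hard instances use a clock to vary the observation model over time. The upper bound is an existence result for one compression step. It remains open whether comparable labels can be maintained incrementally over all steps, and what the exact polynomial in Corollary 1 is.

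## 7. REFERENCES

[1] A. Ambainis, A. Nayak, A. Ta-Shma, and U. Vazirani. Dense quantum coding and quantum finite automata. *J. ACM*, 49(4), 2002.

[2] M. Bedaywi, S. Emmons, N. Haghtalab, and S. Russell. Computationally efficient collaborative communication via regularity-based coarsening. arXiv:2608.05327, 2026.

[3] M. Bellare, O. Goldreich, and M. Sudan. Free bits, PCPs, and nonapproximability—towards tight results. *SIAM J. Comput.*, 27(3), 1998.

[4] D. S. Bernstein, R. Givan, N. Immerman, and S. Zilberstein. The complexity of decentralized control of Markov decision processes. *Math. Oper. Res.*, 27(4), 2002.

[5] B. Bollobás and I. Leader. Edge-isoperimetric inequalities in the grid. *Combinatorica*, 11(4), 1991.

[6] J. S. Dibangoye, C. Amato, O. Buffet, and F. Charpillet. Exploiting separability in multiagent planning with continuous-state MDPs. In *AAMAS*, 2014.

[7] J. S. Dibangoye, C. Amato, O. Buffet, and F. Charpillet. Optimally solving Dec-POMDPs as continuous-state MDPs. *JAIR*, 55, 2016.

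[8] G. Elek. The combinatorial cost. *L'Enseignement Mathématique*, 53, 2007.

[9] E. Friedgut, G. Kalai, and A. Naor. Boolean functions whose Fourier transform is concentrated on the first two levels. *Adv. Appl. Math.*, 29(3), 2002.

[10] F. Gensbittel, M. Pęski, and J. Renault. Value-based distance between information structures. *Theoretical Economics*, 17:1225–1267, 2022.

[11] H. Kao and V. Subramanian. Common information based approximate state representations in multi-agent reinforcement learning. arXiv:2110.12603, 2021.

[12] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. *J. ACM*, 49(5), 2002.

[13] W. Koops, S. Junges, and N. Jansen. Approximate Dec-POMDP solving using multi-agent A\*. arXiv:2405.05662, 2024.

[14] R. J. Lipton and R. E. Tarjan. Applications of a planar separator theorem. *SIAM J. Comput.*, 9(3), 1980.

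[15] W. Mao, K. Zhang, E. Miehling, and T. Başar. Information state embedding in partially observable cooperative multi-agent reinforcement learning. arXiv:2004.01098, 2020.

[16] E. Mossel and R. O'Donnell. Coin flipping from a cosmic source: On error correction of truly random bits. *Random Structures & Algorithms*, 26(4), 2005.

[17] R. Nair, P. Varakantham, M. Tambe, and M. Yokoo. Networked distributed POMDPs: A synthesis of distributed constraint optimization and POMDPs. In *AAAI*, 2005.

[18] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[19] F. A. Oliehoek, M. T. J. Spaan, C. Amato, and S. Whiteson. Incremental clustering and expansion for faster optimal planning in Dec-POMDPs. *JAIR*, 46:449–509, 2013.
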